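# The Critical Look-Back Length For Federations of Black-Box Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Tavakoli, Emerson and Kratsios (2025) synchronize $N$ proprietary forecasters through the feedback Nash equilibrium of a game played over the last $T$ observations. Their theorem assumes that a Riccati recursion, which depends on the black-box encoders, is solvable. We ask how long a window can be guaranteed in advance, knowing only that the features are bounded and the mixture weights are of order $1/N$.

For the undiscounted game the answer is $N^{9/10}$, up to a factor $(\log N)^{11/10}$. Below this scale the equilibrium exists, is unique, and at most doubles the loss incurred by not updating at all. Above it there are instances with no equilibrium, and instances with arbitrarily large equilibrium loss, even when every weight is within one percent of $1/N$. Normalizing the features extends the guaranteed window to order $N/(\log N)^{1/4}$.

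## 1. Introduction

In the proprietary federated learning scheme of Yang et al. (2025), each agent owns a frozen encoder and controls a linear decoder. A server mixes the agents' predictions with weights that change over time. The decoders are then synchronized by a game on a look-back window, in which each agent pays for the error of the mixture and for its own updates.

The length of this window is the user's choice, while the encoders are not. It is therefore natural to ask which lengths work for *every* collection of bounded encoders. Adding agents reduces the influence of each one, which should permit longer windows. It also increases the number of strategic reactions whose effects can accumulate.

**Main Contribution.** We show that the longest guaranteed window $T^\star(N)$ satisfies
$$cN^{9/10}\le T^\star(N)\le CN^{9/10}(\log N)^{11/10}$$
(Theorems 1 and 2). This is neither of the two evident time scales of the model. The population corrects an error in about $\sqrt N$ rounds, whereas a single agent needs about $N$ rounds. The equilibrium can thus disappear on windows too short for any one agent to correct an error alone.

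**Secondary Contributions.** We show that both moving feature norms and moving weights are needed for this breakdown. For normalized features, the guaranteed window is nearly linear in $N$ or longer (Theorem 4). For constant weights and scalar targets, it is infinite (Proposition 5).

**Organization of the Paper.** Section 2 describes the game and Section 3 states the results. Section 4 specializes them to standard encoders. The proofs are in Appendix A.

### 1.1 Related Work

A finite-horizon linear-quadratic game has a unique feedback equilibrium when the linear system at each step of its Riccati recursion is nonsingular (Başar and Olsder, 1998, Corollary 6.1). This is commonly taken as a hypothesis, as in Yang et al. (2025) and Salizzoni et al. (2025). Yang et al. (2025, Section 4.6.2) also report instability at longer windows, which prompted our question.

A shared state cost does not make the feedback game a potential game (Hosseinirad et al., 2023). The underlying incentive, to shift future effort onto others, is the dynamic free-riding of Fershtman and Nitzan (1991).

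**Games with Many Players.** Huang and Zhou (2018) study solvability as $N\to\infty$ on a fixed horizon. Yang et al. (2026) take this limit for a federated model with homogeneous agents and a consensus cost. Cirant et al. (2025) obtain non-asymptotic estimates for heterogeneous monotone differential games, with constants that depend on the horizon. In our scaling, a fixed macroscopic horizon corresponds to $T=O(\sqrt N)$.

The closest long-horizon result is that of Redaelli (2026), who proves estimates uniform in $N$ and $T$ for linear-quadratic differential games with constant coefficients and strongly displacement monotone costs. Those hypotheses fail here, since the stage loss varies in time and has rank at most $d_y$. We know of no earlier matching upper and lower exponents for the horizon of solvability.

Our existence proof propagates a priori bounds, a general strategy used by Cirant and Redaelli (2024). Our construction uses the fact that matrices of positive determinant are products of positive definite matrices (Ballantine, 1968).

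### 1.2 Notation and Conventions

We write $\|\cdot\|$ for the Euclidean and operator norms, $\preceq$ for the semidefinite order, and $\|x\|_L^2=x^\top Lx$. Asymptotic notation refers to $N\to\infty$ with the parameters $B,\gamma,\Delta,d_y,d_z$ of Section 2 fixed.

## 2. The Look-Back Game in the Proprietary Setting

**The Agents - Linear Decoders on Frozen Features.** Agent $i\in\{1,\dots,N\}$ has features $Z^i_t\in\mathbb R^{d_y\times d_z}$ and chooses decoders $\beta^i_t\in\mathbb R^{d_z}$. Its prediction evolves by
$$\hat Y^i_{t+1}=\hat Y^i_t+Z^i_t\beta^i_t,\qquad t=0,\dots,T-1.$$
The features are independent across $i$ and $t$, and may be deterministic.

**The Server - Time-Varying Mixture Weights.** The targets $y_t$ and weights $w^i_t$ on the window are given. Agent $i$ minimizes
$$J_i=\mathcal L+\gamma_i\,\mathbb E\sum_{t=0}^{T-1}\|\beta^i_t\|^2,\qquad \mathcal L=\mathbb E\sum_{t=0}^{T-1}\Big\|y_{t+1}-\sum_{j=1}^Nw^j_t\hat Y^j_{t+1}\Big\|^2 .$$
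We call $\mathcal L$ the *loss* and the second term the agent's *effort*. The loss when all decoders are zero is denoted by $\mathcal L_0$. This is the game of Yang et al. (2025, Section 3.2) with discount rates $\alpha_i=0$.

A feedback strategy makes $\beta^i_t$ a function of the current predictions. A *feedback Nash equilibrium* is a profile of such strategies that is a Nash equilibrium from every time and state. Equivalently, it solves every stage game in the backward induction.

**The Proprietary Constraint.** Fix $B,\gamma,\Delta>0$. An instance is *admissible* if, for all $i$ and $t$,
$$\big\|\mathbb E[Z^{i\top}_tZ^i_t]\big\|\le B^2,\qquad \gamma_i\ge\gamma,\qquad \sum_jw^j_t=1,\qquad |Nw^i_t-1|\le\Delta .$$
The last condition reflects the server of Yang et al. For scalar targets and total weight one, its ridge problem with parameter $\kappa_0$ has the solution
$$w^i=\frac1N+\frac{(\hat Y^i-\bar Y)(y-\bar Y)}{\kappa_0+\sum_j(\hat Y^j-\bar Y)^2},\qquad \bar Y=\frac1N\sum_j\hat Y^j .$$
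This is $O(1/N)$ when the data are bounded and the empirical variance of the predictions is bounded below.

The *critical look-back length* $T^\star(N)$ is the supremum of those $T$ such that every admissible instance of length at most $T$ has a unique feedback Nash equilibrium.

## 3. Main Results

### 3.1 Guaranteed Synchronization

For an admissible instance, set
$$a=\frac{B^2}{\gamma}\max_{i,t}|w^i_t|^2\le\frac{B^2(1+\Delta)^2}{\gamma N^2},\qquad D=Nd_y .$$

**Theorem 1 (Existence Below the Critical Length).** *Suppose that*
$$\theta:=\sqrt D\,(aT^2)^{5/2}\le\frac1{400}\qquad\text{and}\qquad aDT\le\frac14 .$$
*Then there is a unique feedback Nash equilibrium. For all targets and initial predictions, it satisfies $\mathcal L\le \mathcal L_0/(1-192\,\theta)\le2\mathcal L_0$.*

For large $N$, both conditions hold whenever
$$T\le\frac{0.3\,\sqrt\gamma}{B(1+\Delta)\,d_y^{1/10}}\;N^{9/10}.$$

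The exponent can be read informally as follows. One agent's influence over the window is $aT^2$. The population's total effort is at most of order $T\sqrt{aN}$ times the loss. Attempts to shift this effort onto others inflate the loss only at second order in the individual influence. The relevant quantity is therefore $(aT^2)^2\cdot T\sqrt{aN}\asymp T^5/N^{9/2}$.

### 3.2 Breakdown of Synchronization

The estimates just described can all be saturated in a single instance.

**Theorem 2 (Non-Existence Above the Critical Length).** *For all $B,\gamma,\Delta>0$ there are $C$ and $N_0$ such that the following holds. If $N\ge N_0$ and $T\ge CN^{9/10}(\log N)^{11/10}$, then some admissible instance, with deterministic features, positive weights and $\|y_t\|\le1$, has both properties below.*

1. *It has no feedback Nash equilibrium. Backward induction fails at a state that is necessarily reached from $\hat Y_0=0$.*
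2. *It is a limit of admissible instances with the same weights and targets, each having a unique equilibrium, along which $\mathcal L/\mathcal L_0\to\infty$ from $\hat Y_0=0$.*

**Corollary 3 (The Critical Exponent).** *For all $B,\gamma,\Delta>0$ and all $d_y,d_z\geq1$,*
$$\lim_{N\to\infty}\frac{\log T^\star(N)}{\log N}=\frac9{10}.$$

### 3.3 Longer Windows via Normalization

**Theorem 4 (Normalized Features).** *Suppose that the features are deterministic and that, for each $i$, the matrix $Z^i_tZ^{i\top}_t$ does not depend on $t$. If*
$$(aT^2)^2\log(eT)\le\frac1{900}\qquad\text{and}\qquad aDT\le\frac14,$$
*then there is a unique feedback Nash equilibrium, and $\mathcal L\le2\mathcal L_0$. For large $N$, this covers all $T\le cN/(\log N)^{1/4}$, for some $c>0$.*

The gain arises because total effort is now at most $O(\log T)$ times the loss. Our last result shows that the hypothesis $\Delta>0$ in Theorem 2 cannot be dropped.

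**Proposition 5 (A Static Server).** *If $d_y=1$ and the weights do not depend on $t$, there is a unique feedback Nash equilibrium for every $T$.*

## 4. Use-Cases: From Pre-Trained Encoders to Random Features

**Pre-Trained Deterministic Encoders.** Theorem 1 needs only a bound on the encoder's output. Conversely, any bounded scalar feature sequence is produced from the inputs $0,\dots,T-1$ by a shallow ReLU network, through piecewise linear interpolation. The exponent $9/10$ is therefore exact for this class.

For scalar targets, an agent with nonzero features can replace $Z^i_t$ by $Z^i_t/\|Z^i_t\|$. This requires no access to the encoder's internals, and Theorem 4 then applies.

**Generative Random Feature Networks.** Condition on the network's frozen parameters. The features are then $Z^i_t=\mathrm{ReLU}(A^i_t+\xi^i_t)$, with $A^i_t$ deterministic and the $\xi^i_t$ independent and centred. Theorem 1 applies with
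$$B^2=\max_{i,t}\big(\|A^i_t\|_F^2+\mathbb E\|\xi^i_t\|_F^2\big).$$

**Echo-State Agents.** Noiseless reservoirs with hard sigmoid activation are covered with $B^2=d_yd_z$. Noisy reservoirs have temporally dependent features and fall outside our setting.

## 5. Conclusion and Future Work

A federation of $N$ bounded black-box agents can always be synchronized over order $N^{9/10}$ rounds, and this exponent cannot be improved. Normalizing the features gives a polynomially longer window.

Theorem 2 is an asymptotic worst-case statement for the undiscounted game. Its features vanish while an agent is idle. Its weights are inputs to the game, as in the equilibrium theorem of Yang et al., and we do not claim that a typical run of their server generates them. It remains open to remove the logarithmic gap, and to decide whether normalized features have a finite critical length at all.

## Appendix A. Proofs of Propositions and Theorems

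### A.1 Proof of Theorem 1

Multiply the predictions by $\max_{i,t}|w^i_t|$ and each $\beta^i$ by $\sqrt{\gamma_i}$. In the new variables, $\gamma_i=1$, $|w^i_t|\le1$ and $\|\mathbb E[Z^{i\top}_tZ^i_t]\|\le a$.

Add a constant scalar coordinate $x_0$ that multiplies the targets. The state is then $x=(x_0,x_1,\dots,x_N)$, and the stage loss is
$$\|x\|_{W_t}^2=\Big\|\sum_{i\ge1} w^i_tx_i-x_0y_{t+1}\Big\|^2 .$$
We allow every value of $x_0$; the original game is $x_0=1$. We regard $Z^i_t$ as a map into the $i$th block of the state.

Suppose that the subgame from time $t$ has a unique equilibrium, linear in $x$. Let $L_t$ and $E_{i,t}$ be the positive semidefinite matrices of its expected loss and of agent $i$'s expected effort. Given $\Gamma>0$, put $\delta=16a^2T^3\Gamma$. We propagate the bounds
$$\text{(a) } L_t\preceq(1-\delta)^{-(T-t)}\sum_{s\ge t}W_s,\qquad \text{(b) } E_{i,t}\preceq8aT(T-t)L_t,\qquad \text{(c) }\sum_iE_{i,t}\preceq\Gamma L_t .$$
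They are trivial at $t=T$.

**Lemma 6 (One Backward Step).** *Assume $aT^2\le1/8$ and $T\delta\le1/2$. If the subgame from $t+1$ has a unique equilibrium, which is linear and satisfies (a)–(c), then the subgame from $t$ has a unique equilibrium, which is linear and satisfies (a) and (b).*

*Proof.* Write $L=L_{t+1}+W_t$, $E_i=E_{i,t+1}$ and $Q_i=L+E_i$. Since $(1-\delta)^{-T}\le(1-T\delta)^{-1}\le2$, the diagonal blocks satisfy $\|L_{ii}\|\le2T$ for $i\geq1$. Also $E_i\preceq8aT^2L\preceq L$.

Split $Z^i_t=\bar Z_i+\tilde Z_i$ into its mean and its fluctuation, and let $z=x+\sum_j\bar Z_j\beta_j$. Agent $i$'s cost in the stage game is
$$\|\beta_i\|^2+\|z\|_{Q_i}^2+\sum_j\beta_j^\top\mathbb E[\tilde Z_j^\top Q_i\tilde Z_j]\beta_j .$$
This is strictly convex in $\beta_i$. The equilibria are therefore the solutions of
$$\beta_i=-R_i^{-1}\bar Z_i^\top Q_iz,\qquad R_i=I+\mathbb E[\tilde Z_i^\top Q_i\tilde Z_i]\succeq I .$$

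The matrix $K_i=\bar Z_iR_i^{-1}\bar Z_i^\top$ is supported on block $i$ and has norm at most $a$. Put
$$K=\sum_iK_i,\qquad p=K^{1/2}Lz,\qquad r=r(z)=\sum_iK_i^{1/2}E_iz .$$
Equilibria correspond bijectively to solutions $z$ of the first relation below, and they satisfy the second:
$$x=z+K^{1/2}(p+r),\qquad \sum_i\|\beta_i\|^2\le\|p+r\|^2. \tag{1}$$

Every $A\succeq0$ satisfies $\|(Az)_i\|^2\le\|A_{ii}\|\,\|z\|_A^2$. Since $\|(E_i)_{ii}\|\le16aT^3$, bound (c) gives
$$\|r\|^2\le16a^2T^3\sum_i\|z\|_{E_i}^2\le\delta\|z\|_L^2 . \tag{2}$$
Hence
$$z^\top Lx=\|z\|_L^2+p^\top(p+r)\ge(1-\delta/4)\|z\|_L^2 .$$
If $x=0$, it follows that $\|z\|_L=0$, then that $p=r=0$, and then that $z=0$. The linear map $z\mapsto x$ is thus invertible, which gives existence, uniqueness and linearity.

Including the contribution of the fluctuations, the new loss matrix satisfies
$$\|z\|_L^2\le\|x\|_{L_t}^2\le\|z\|_L^2+2aT\sum_i\|\beta_i\|^2\le\|z\|_L^2+\|p+r\|^2 .$$
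By (1) and (2),
$$\begin{aligned}\|x\|_L^2&\ge\|z\|_L^2+2p^\top(p+r)\\&=\|z\|_L^2+\|p+r\|^2+\|p\|^2-\|r\|^2\\&\ge(1-\delta)\|x\|_{L_t}^2+\|p\|^2 .\end{aligned} \tag{3}$$
This proves (a). Finally,
$$\|\beta_i\|^2\le a\|(Q_i)_{ii}\|\,\|z\|_{Q_i}^2\le8aT\|x\|_{L_t}^2 ,$$
and agent $i$'s expected effort after time $t$ is at most $8aT(T-t-1)\|x\|_{L_t}^2$. This proves (b). ∎

To prove the theorem, take $\Gamma=12T\sqrt{aD}$. Then $T\delta=192\,\theta\le1/2$ and $aT^2\le400^{-2/5}<1/8$, so Lemma 6 applies. It remains to propagate (c).

Let $\lambda_t=\|K^{1/2}LK^{1/2}\|$ at step $t$, and let $\operatorname{tr}'$ denote the trace over the agents' coordinates. Then
$$\lambda_t\le a\operatorname{tr}'L\le2aDT\le1/2 .$$
Take $z=K^{1/2}v$, where $v$ is a unit eigenvector of $K^{1/2}LK^{1/2}$ for $\lambda_t$. Then $p=\lambda_tv$ and $\|r\|^2\le\delta\lambda_t$. The corresponding $x$ in (1) has $x_0=0$ and $\|x\|^2\le4a$.

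By (3), the matrix $L-(1-\delta)L_t$ is positive semidefinite, and its quadratic form at this $x$ is at least $\lambda_t^2$. Therefore
$$\frac{\lambda_t^2}{4a}\le\operatorname{tr}'L_{t+1}+D-(1-\delta)\operatorname{tr}'L_t .$$
Sum this inequality over the steps $s\ge t$, using $\operatorname{tr}'L_s\le2DT$ and $T\delta\le1/2$. We obtain $\sum_s\lambda_s^2\le8aDT$. By Cauchy–Schwarz,
$$\sum_{s\geq t}\lambda_s\le3T\sqrt{aD}=\Gamma/4 .$$

Since $\|p\|^2\le\lambda_s\|z\|_L^2$ at step $s$, (1) and (2) bound the total effort at that step by $2(\lambda_s+\delta)$ times the expected loss from $s$ onward. Thus
$$\sum_iE_{i,t}\preceq\Big(\frac\Gamma2+2T\delta\Big)L_t\preceq\Gamma L_t ,$$
because $2T\delta=32a^2T^4\Gamma\le\Gamma/2$. This closes the induction. Bound (a) at $t=0$ gives the asserted bound on $\mathcal L$. ∎

### A.2 Proof of Theorem 4

Use Lemma 6 with $\Gamma=28\log(eT)$. Its hypotheses hold, since $T\delta\le448/900$ and $aT^2\le1/30$. Again only (c) must be propagated.

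Now $R_i=I$, the matrix $K$ is the same at every step, and $\|x\|_{L_t}=\|z\|_L$. For $A\succeq0$, define
$$\Phi_\mu(A,x)=\min_d\big\{\mu\|d\|^2+\|x-K^{1/2}d\|_A^2\big\},\qquad \Psi(A,x)=\int_{1/T}^1\Phi_\mu(A,x)\,\frac{d\mu}\mu .$$
Both are monotone in $A$, and $0\le\Psi(A,x)\le\|x\|_A^2\log T$. With $G=K^{1/2}LK^{1/2}$, we have $\|G\|\le1/2$ as before, and
$$\Phi_\mu(L,z)=\|z\|_L^2-p^\top(\mu I+G)^{-1}p .$$

The map $z\mapsto x$ in (1) sends $K^{1/2}d$ to $K^{1/2}Ud$, where $Ud=d+Gd+r(K^{1/2}d)$. By (2),
$$\|Ud\|^2\ge\|d\|^2+2\|d\|_G^2-2\sqrt\delta\,\|d\|\,\|d\|_G\ge(1-\delta)\|d\|^2+\|d\|_G^2 .$$
In particular, $U$ is invertible. Substituting $Ud$ for the minimization variable gives
$$\begin{aligned}\Phi_\mu(L_t,x)&=\min_d\big\{\mu\|Ud\|^2+\|z-K^{1/2}d\|_L^2\big\}\\&\ge(1-\delta)\Big[\|z\|_L^2-p^\top\big(\mu I+(1+\mu)G\big)^{-1}p\Big].\end{aligned}$$
Integrating in $\mu$ yields
$$\Psi(L_t,x)\ge\Psi(L,z)+p^\top\psi(G)p-\delta\log T\,\|z\|_L^2,$$
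where
$$\psi(\lambda)=\int_{1/T}^1\frac{\lambda\,d\mu}{(\mu+\lambda)(\mu+\lambda+\mu\lambda)}\geq 0 .$$

For $1/T\le\lambda\le1/2$, restricting the integral to $[\lambda,2\lambda]$ gives $\psi(\lambda)\ge\frac1{6(1+\lambda)}\ge\frac19$. The component of $p=K^{1/2}Lz$ in the eigenspaces of $G$ with eigenvalue below $1/T$ has squared norm at most $\|z\|_L^2/T$. Since $L\succeq L_{t+1}$, it follows that
$$\Psi(L_t,x)\ge\Psi(L_{t+1},z)+\frac{\|p\|^2}9-\Big(\frac1{9T}+\delta\log T\Big)\|x\|_{L_t}^2 .$$

Sum along the equilibrium path from $(t,x)$. On this path the remaining loss never exceeds $V=\|x\|_{L_t}^2$. We obtain $\sum_s\|p_s\|^2\le(1+14\log T)V$. By (1) and (2), the total effort is at most $(3+28\log T)V\le\Gamma V$, which is (c). ∎

### A.3 Proof of Proposition 5

Suppose inductively that all continuation costs depend only on $x_0$ and $w^\top x$. On the agents' coordinates, $Q_i=q_iww^\top$ with $q_i\ge0$.

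The derivation of (1) used no smallness assumption. The map $z\mapsto x$ there has determinant $1+\sum_iq_i\,w^\top K_iw>0$, so the stage equilibrium is unique. It depends only on $x_0$ and $w^\top x$, and hence so do the new costs. ∎

### A.4 Proof of Theorem 2

We may assume $\Delta\le1/2$ and take $\gamma_i=\gamma$. We also take $d_y=d_z=1$; larger dimensions follow by padding with zeros.

The construction makes groups of agents work for a long time against a fixed residual (Steps 2–4). Their accumulated effort is then used to amplify the influence of a few idle agents (Step 5). Those agents finally create a singular stage game (Step 6).

#### Step 1: Response vectors

Let $\iota_0,\dots,\iota_{T-1}$ be the standard basis of $\mathbb R^T$. At round $t$, write $k_i=(Z^i_t)^2/\gamma$, and say that agent $i$ *acts* if $k_i>0$. Represent the targets by an agent $0$ with state $x_0=1$ and weights $w^0_t=-y_{t+1}$, who never acts.

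Start from $h_i=0$ and $C_i=I$. For $t=T-1,T-2,\dots$, perform the following operations.

- **(R1)** Add $w^i_t\iota_t$ to each $h_i$.
- **(R2)** Set $h_i^*=C_ih_i$ and $S=\sum_ik_ih_ih_i^{*\top}$.
- **(R3)** Replace each $h_i$ by $(I+S)^{-1}h_i$, and each $C_i$ by $C_i+k_ih_i^*h_i^{*\top}$.

**Lemma 7 (The Recursion in Residual Space).** *Suppose that $I+S$ is invertible at rounds $t+1,\dots,T-1$. Then the subgame from $t+1$ has a unique equilibrium. With the quantities of (R2) at round $t$, the equilibria of the stage game at $(t,x)$ correspond bijectively to the solutions of*
$$(I+S)\xi=\sum_{i=0}^Nx_ih_i . \tag{4}$$
*The vector $\xi$ lists the residuals of the mixture from round $t$ onward.*

*Proof.* Suppose inductively that, if the agents move from $x$ to $x+d$, the residual sequence is $\xi=\sum_j(x_j+d_j)h_j$ and agent $i$ pays $d_i^2/k_i+\xi^\top C_i\xi$. When $k_i=0$, we have $d_i=0$ and the first term is absent.

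The first-order conditions $d_i=-k_i\langle h_i^*,\xi\rangle$ are necessary and sufficient, and they are equivalent to (4). Agent $i$ then pays $\xi^\top(C_i+k_ih_i^*h_i^{*\top})\xi$, which is (R3). The next application of (R1) appends one more residual in a new orthogonal coordinate, on which $C_i$ is the identity. ∎

From now on, "earlier" and "then" refer to the order of this recursion, which is the reverse of the order of play.

#### Step 2: Blocks and groups

Let $g_0$ be the absolute constant fixed in Step 3, and let $J=\lceil\log_2N\rceil$. Choose powers of two as follows:

- $m$ is the largest with $(2(J+1)g_0+1)m+6\le N$;
- $\ell$ is the smallest with $2\Delta^2B^2m\ell^2\ge\gamma N^2$;
- $M$ is the smallest with $M\ge8m^{2/5}$.

Put $n=M\ell$ and $\varepsilon=M^2/m$. Then $m\asymp N/\log N$, and
$$n\asymp N^{9/10}(\log N)^{1/10},\qquad M\varepsilon^2\ge8^5,\qquad \varepsilon,\ \frac M\ell,\ \frac{JM}m,\ \frac nm\longrightarrow0 . \tag{5}$$
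In particular, $4n$ divides $m$ for large $N$.

A *block* is a pair of rounds $t,t+1$ with weights
$$w^i_t=\frac{1+\Delta f_i}N,\qquad w^i_{t+1}=\frac{1-\Delta f_i}N,$$
in which nobody acts at round $t+1$. The *signals* $f_i$ lie in $[-1,1]$ and are zero unless specified. They always come in opposite pairs, so the weights are positive and admissible.

Measure all vectors in units of $\Delta\sqrt{2\ell}/N$, and multiply the $k_i$ by the square of this unit. Operations (R2) and (R3) keep their form, and every $k_i\le1/(m\ell)$ is admissible. A block adds to $h_i$ the vector
$$\ell^{-1/2}(\kappa\,\iota^++f_i\,\iota^-),\qquad \kappa=1/\Delta,\qquad \iota^\pm=(\iota_t\pm\iota_{t+1})/\sqrt2,$$
and then applies (R2) and (R3) once.

A *group* consists of $m$ agents who act together, with $k_i=1/(m\ell)$. Its members have the vectors
$$u\pm h\pm s\sigma .$$
The three components are as follows.

- The *baseline* $u$ lies in the span of the $\iota^+$ and is common to all $N$ agents.
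- The *signal vector* $h$ is common to the group and lies in the span of the $\iota^-$.
- A *plain* group has $s=0$. In a *tagged* group, $\sigma$ ranges over $n$ orthonormal *tags*, which are orthogonal to all signal vectors.

All combinations of signs and tags occur equally often. To create the tags, reserve $n$ blocks and give the members, as signals, plus or minus the columns of an $n\times n$ Hadamard matrix. This produces $s=\sqrt M$.

The recursion preserves this form. Indeed, the starred vectors of an acting group are $u^*\pm h^*\pm s^*\sigma$, where
$$\begin{gathered}(u^*,h^*,s^*)=(u,h,s)+\frac1{m\ell}\sum_r\chi_r\,(u_r^*,h_r^*,s_r^*),\\ \chi_r=\langle u_r^*,u\rangle+\langle h_r^*,h\rangle+s_r^*s,\end{gathered} \tag{6}$$
and $r$ runs over the group's earlier actions. Summing over the signs, the group contributes
$$\frac1\ell uu^{*\top}+\frac1\ell hh^{*\top}+\frac{ss^*}{n\ell}\sum_\sigma\sigma\sigma^\top \tag{7}$$
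to $S$. The three terms act on mutually orthogonal spaces.

One plain group, the *regulator*, has $h=0$ and acts in every block until Step 6. At most one other group acts in each block.

**Lemma 8 (Accumulated Effort).** *Fix $\Lambda\ge2\kappa$. Consider at most $\Lambda Jn$ blocks, in which every tagged group acts at most $2n$ times and every acting group has $\|h\|\le\Lambda$. For large $N$, every $I+S$ is invertible and $\|u\|\le2\kappa$ throughout. At each action of a plain group, $h^*=h+o(1)$. At each action of a tagged group,*
$$h^*=h+\frac\varepsilon n\sum_rh_r+o(\varepsilon), \tag{8}$$
*where $h_r$ is its signal vector at the earlier action $r$. The errors are uniform over all such schedules.*

*Proof.* We use induction over blocks. Assume that $\|u\|\le2\kappa$ at the present action. Assume also that all earlier actions had $\|u_r^*\|,\|h_r^*\|\le\Lambda+1$ and, for tagged groups, $\sqrt M/2\le s_r^*\le2\sqrt M$.

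For a plain group, $\chi_r=O(1)$. The correction in (6) is therefore $O(JM/m)=o(1)$.

For a tagged group, (7) shows that each action divides $s$ by a number in $[1,1+2M/(n\ell)]$. Hence $e^{-4M/\ell}\sqrt M\le s\le\sqrt M$, and $|\chi_r|\le3M$. Since $M/(m\ell)=\varepsilon/n$, (6) gives
$$u^*=u+O(\varepsilon),\qquad h^*=h+O(\varepsilon),\qquad s^*=(1+o(1))\sqrt M .$$
These estimates reproduce the assumed bounds on the starred quantities. Applied to the earlier actions, they also give $\chi_r=(1+o(1))M$ and $h_r^*=h_r+O(\varepsilon)$. This proves (8).

Invertibility follows from (7), because $1+\ell^{-1}O(1)>0$ and $ss^*\ge0$.

Finally, if $j\in\{1,2\}$ groups act, then $u$ is divided by $1+j(\|u\|^2+o(1))/\ell$. Up to the action in the next block, $\|u\|^2$ therefore changes by
$$\big(\kappa^2-2j\|u\|^4+o(1)\big)/\ell .$$
This change is $O(1/\ell)$, and it is negative when $\|u\|\ge\kappa$. So the bound on $u$ persists. ∎

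The lemma applies to every initial segment of a schedule. We may therefore verify its hypothesis on $\|h\|$ inductively.

#### Step 3: Steering a plane

On real $2\times2$ matrices $X$ with positive determinant, consider two ideal moves.

- A *stretch* replaces $X$ by $\operatorname{diag}(1,\lambda)X$, where $\lambda\ge1$.
- A *squeeze* runs the flow $\dot X=-(Xb)(Xb)^\top X$ for a time $\tau\ge0$, where $b$ is a unit vector.

Along a squeeze, $Xb$ keeps its direction. Solving the equation shows that $X$ is multiplied on the left by the symmetric matrix that scales this direction by $(1+2\tau\|Xb\|^2)^{-1/2}$ and fixes the orthogonal direction. Here $Xb$ is evaluated at the start of the move.

**Lemma 9 (Controllability).** *Any matrix of positive determinant can be taken to any other by finitely many moves.*

*Proof.* Since $X$ is invertible, $Xb$ can point in any direction. Two squeezes thus realize left multiplication by any symmetric matrix with spectrum in $(0,1]$.

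The finite products of symmetric positive definite matrices form a group. This group contains
$$VAV^{-1}=(VV^\top)(V^{-\top}AV^{-1})$$
for every invertible $V$ and positive diagonal $A$. It therefore has nonempty interior and, by connectedness, contains every matrix of positive determinant. So for each such $Y$, left multiplication by $cY$ is realizable for all small $c>0$.

For a quarter turn $P$,
$$\operatorname{diag}(1,\lambda)\,(cP^{-1})\operatorname{diag}(1,\lambda)\,(cP)=c^2\lambda I .$$
Hence every large scalar is realizable too, and so is $Y$. ∎

Let $\mathcal K=\{X:\|X\|\le2,\ \det X\ge1/4\}$, and let $O$ be the rotation through $3\pi/4$. A fixed sequence of moves acts continuously on $X$, and $\mathcal K$ is compact. There is therefore a *finite* list of sequences such that, for each $X\in\mathcal K$ and each goal in $\{I,O\}$, one of them brings $X$ within $1/200$ of that goal.

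Let $g_0-1$ be the number of directions $b$ appearing in this list. All trajectories of listed sequences starting in $\mathcal K$ are bounded by an absolute constant.

#### Step 4: A module

A *module* uses new blocks and $g_0$ new groups. There is one plain group for each listed direction $b$, and one tagged group with direction $e_1$.

First create the tags. In every subsequent block of the module, the group with direction $b$ receives the signals $\pm\langle f,b\rangle$, for a common $f\in\mathbb R^2$ with $\|f\|\le1$.

Begin with $\ell$ blocks with $f=e_1$, followed by $\ell$ blocks with $f=e_2$. The signal vector of the group with direction $b$ is then
$$Hb=(Xb)_1\,\zeta+(Xb)_2\,\nu, \tag{9}$$
where $\zeta,\nu$ are orthonormal and $X=I$. We implement the two moves so that (9) persists and $\zeta$ never changes.

*Stretch.* Let $\psi$ be the second row of $X$, and let $j$ be the least positive integer with $j\ge(\lambda^2-1)\|\psi\|^2$. Use $j\ell$ blocks with $f=\sqrt{(\lambda^2-1)/j}\,\psi$, in which only the regulator acts. This adds $\sqrt{\lambda^2-1}\,(Xb)_2\,\nu_0$ to $Hb$, for a new orthogonal unit vector $\nu_0$. Replacing $\nu$ by $(\nu+\sqrt{\lambda^2-1}\,\nu_0)/\lambda$ gives the stretch exactly.

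*Squeeze.* Let the group with direction $b$ act for $\lfloor\tau\ell\rfloor$ blocks with $f=0$. Each action applies $(I+\ell^{-1}hh^{*\top})^{-1}$, with $h=Hb$, to all signal vectors. This preserves the plane of $\zeta$ and $\nu$. By Lemma 8, it changes $X$ by
$$-\ell^{-1}(Xb)(Xb)^\top X+o(\ell^{-1}).$$

By the discrete Gronwall inequality, each listed sequence is implemented with uniform error $o(1)$, in $O(\ell)$ blocks. In particular, the signal vectors stay bounded, as Lemma 8 requires.

Now perform the following cycle $M$ times.

1. The tagged group acts for $\ell$ blocks with $f=0$.
2. The plain groups implement a listed sequence, chosen according to the current $X$, that brings $X$ within $1/100$ of $I$. In the last cycle, the goal is $O$ instead.

Each cycle starts with $\|X-I\|\le1/100$, so errors do not accumulate. During part 1, the tagged signal vector remains a multiple of its starting value, which is within $1/100$ of $\zeta$. By the squeeze formula, the multiplier stays in $[1/2,1]$ and $X$ ends in $\mathcal K$. Averaging over the $n$ actions of the tagged group gives
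$$\frac1n\sum_rh_r=\mu(\zeta+\eta_0),\qquad \tfrac12\le\mu\le1,\qquad\|\eta_0\|\le0.01 . \tag{10}$$

Let $q=He_1$ be the tagged group's final signal vector. Choose $p\perp q$ in the final plane with $\|p\|=1/2$. Since $\|X-O\|\le1/100$, we have $p=Hb^\circ$ for some $\|b^\circ\|\le1$, and
$$0.99\le\|q\|\le1.01,\qquad -0.72\le\langle\zeta,q\rangle\le-0.69,\qquad|\langle\zeta,p\rangle|\ge0.34 . \tag{11}$$

The module takes $O(n)$ blocks. All its vectors $h$ and $h^*$ lie in the span $\mathcal E$ of the $\iota^-$ of its own blocks, excluding the tag blocks. Signal vectors created outside the module are therefore unaffected.

Outside agents may be *passengers*. They do not act during the module, but receive the signals $\pm\langle f,b^\circ\rangle$. By linearity, this adds $p$ to their signal vector. Passengers have no influence on the module, so it is legitimate to choose $b^\circ$ afterwards.

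#### Step 5: Amplification

Run modules $1,\dots,J+1$ in turn, with data $\mathcal E_j,\zeta_j,q_j,p_j$. A pair of idle agents with opposite signals, the *probe*, is a passenger in module $1$. For $j\le J$, tagged group $j$ is a passenger in module $j+1$. Afterwards the probe has signal vector $p_1$, and tagged group $j$ has signal vector $q_j+p_{j+1}$.

Next, for $j=1,\dots,J$ in turn, let tagged group $j$ act for $\lfloor n/100\rfloor$ further blocks, with all signals zero. Call this *phase $j$*. We claim that, at the start of phase $j$:

- every tagged group $i$ with $j\le i\le J$ still has signal vector $q_i+p_{i+1}$;
- the probe has signal vector $v_j\in R_jp_j+\mathcal E_1+\dots+\mathcal E_{j-1}$, with $|R_j|\ge4^{j-1}$.

This holds for $j=1$. Assume it holds for $j$.

*The other groups.* During the phase, the acting group has $h=\rho(q_j+p_{j+1})$, with $\rho=1$ initially. By (6), $h^*\in\mathcal E_j+\mathbb Rp_{j+1}$. This space is orthogonal to $q_i+p_{i+1}$ for $i>j$, so the first assertion persists.

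*The acting group.* As long as $0<\rho\le1$, we have $\|h\|\le1.2$. The actions of this phase then contribute at most $0.012\,\varepsilon$ to the middle term of (8). Together with (10), this gives
$$h^*=h+\varepsilon'(\zeta_j+\eta),\qquad\|\eta\|\le0.05, \tag{12}$$
where $\varepsilon'=\mu\varepsilon\in[\varepsilon/2,\varepsilon]$ is fixed during the phase. By (11),
$$\langle h^*,h\rangle=\rho\,(c_1\rho-c_2\varepsilon'),\qquad c_1\in[1,2],\quad c_2\in[\tfrac12,1].$$

Each action divides $\rho$ by $1+\langle h^*,h\rangle/\ell=1+O(1/\ell)$. It does not increase $\rho$ when $\rho\ge\varepsilon'$, and does not decrease $\rho$ when $\rho\le\varepsilon'/4$. By induction,
$$\varepsilon'/5\le\rho\le1 \tag{13}$$
throughout the phase.

*The probe.* If $h'$ is the updated value of $h$, then
$$(I+\ell^{-1}hh^{*\top})^{-1}(v_j+\omega h)=v_j+\big(\omega-\ell^{-1}\langle h^*,v_j\rangle\big)h'$$
for every scalar $\omega$. Since $p_j\perp h$, (12) gives
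$$\langle h^*,v_j\rangle=R_j\langle h^*,p_j\rangle=R_j\varepsilon'\langle\zeta_j+\eta,p_j\rangle .$$
By (11), this has constant sign and absolute value at least $|R_j|\varepsilon'/4$.

The probe thus ends the phase at $v_j+R_{j+1}(q_j+p_{j+1})$, where $R_{j+1}=\omega\rho$. By (13) and (5),
$$|R_{j+1}|\ge|R_j|\,\frac{\lfloor n/100\rfloor}\ell\cdot\frac{\varepsilon'}4\cdot\frac{\varepsilon'}5\ge|R_j|\,\frac{M\varepsilon^2}{8080}\ge4|R_j| .$$
This proves the claim. After phase $J$, the probe's signal vector has norm at least $4^J/2$.

#### Step 6: A singular stage

Carry out Step 5 twice, with disjoint groups and blocks but the same regulator. This uses $O(Jn)$ blocks, so Lemma 8 applies with a fixed $\Lambda$. It yields two orthogonal probe vectors of norm at least $2R$, where $R=4^{J-1}\ge N^2/4$.

Use three probes, each a passenger in the first module of both runs. By scaling their signals, we give them the signal vectors
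$$R\,(1,0),\qquad R\,(1,1),\qquad R\,(8/5,1/5)$$
in the resulting orthonormal frame. Call the members with positive sign agents $1,2,3$. They have never acted, so $C_1=C_2=C_3=I$. The choice of $m$ leaves room for all groups and probes, and any remaining agents stay idle.

Append two blocks with zero signals, in which no group acts. In the first, agents $1$ and $2$ act with $k_i=R^{-2}$. In the second, agents $1$ and $3$ act with $k_i=cR^{-2}$, where $0\le c\le500$. These values are admissible for large $N$.

After dividing all vectors by $R$, the baseline is $o(1)$. In the first block, $I+S$ is positive definite. Up to $o(1)$, it equals $\begin{pmatrix}3&1\\1&2\end{pmatrix}$ on the frame, and $C_1$ becomes $\operatorname{diag}(2,1)$ there. In the second block, up to $o(1)$,
$$h_1=\tfrac15(2,-1),\qquad h_1^*=\tfrac15(4,-1),\qquad h_3=h_3^*=\tfrac15(3,-1).$$
Hence
$$\det(I+S)=\det\left(I_2+\frac c{25}\begin{pmatrix}9&13\\7&10\end{pmatrix}\right)+o(1)=1+\frac{19c}{25}-\frac{c^2}{625}+o(1).$$
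The determinant equals $1$ at $c=0$ and $-19+o(1)$ at $c=500$. It therefore has a smallest positive zero $c_\star<500$.

By (5), the construction occupies $O(N^{9/10}(\log N)^{11/10})$ rounds. Place it at rounds $t_0,\dots,T-1$. In rounds $t<t_0$, use zero features, zero targets and uniform weights. Play from $\hat Y_0=0$ then necessarily reaches $\hat Y_{t_0}=0$.

At $c=c_\star$, let $\xi_\star\ne0$ satisfy $\xi_\star^\top(I+S)=0$ at round $t_0$. This vector lies in the span of $\iota_{t_0},\dots,\iota_{T-1}$. The map from the targets $y_{t_0+1},\dots,y_T$ to the vector $h_0$ in (4) is a linear bijection onto that span, because it is built by appending coordinates and applying invertible maps. Choose the targets so that $h_0=\xi_\star$, scaling $\xi_\star$ so that $|y_t|\le1$. This choice does not affect any matrix $S$.

At $\hat Y_{t_0}=0$, equation (4) reads $(I+S)\xi=\xi_\star$. The matrix $S$ is proportional to $c$, so taking the inner product with $\xi_\star$ gives
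$$\Big(1-\frac c{c_\star}\Big)\langle\xi_\star,\xi\rangle=\|\xi_\star\|^2 .$$
For $c=c_\star$ there is no solution, and Lemma 7 shows that there is no feedback Nash equilibrium. For $c<c_\star$ the equilibrium exists and is unique, and
$$\mathcal L=\|\xi\|^2\ge\frac{\|\xi_\star\|^2}{(1-c/c_\star)^2}.$$
This tends to infinity as $c\uparrow c_\star$, while $\mathcal L_0=\sum_ty_t^2>0$ is fixed. ∎

Corollary 3 follows by combining Theorems 1 and 2.
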